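# HOW FAR THE AFFINE INVARIANCE OF THE NEWTON METHOD EXTENDS TO NONLINEAR TRANSFORMATIONS OF VARIABLES AND EQUATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider smooth systems of $n\ge2$ equations, and deterministic methods that evaluate finitely many derivatives at a bounded number of points per step. A locally convergent method that is invariant under affine changes of variables can be invariant under another smooth change, defined on a connected set, only if that change is projective. If the method is invariant under linear transformations of the equations, it can be invariant under another smooth transformation only if, near the origin, the latter is a linear map times a scalar function. The Newton method with a suitable stepsize attains both bounds at once. It converges to nonsingular solutions quadratically for $n\ge3$, using second derivatives, and with order at least $3/2$ for $n=2$, using third derivatives. No one-point method with this invariance has order above two, however many derivatives it uses.

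**Key words:** nonlinear equation; perturbed Newton method; affine invariance; projective invariance; nonlinear preconditioning; lower bound.

**AMS subject classifications.** 65H10, 65J15, 49M15.

## 1 Introduction

We are concerned with the equation
$$\Phi(x)=0,\tag{1.1}$$
where $\Phi:D\to\mathbb R^n$, the set $D\subset\mathbb R^n$ is open, and $n\ge2$. All mappings and transformations are smooth, meaning $C^\infty$. The *Newton method* (NM) passes from $x$ to $x+\xi$, where $\xi=-\Phi'(x)^{-1}\Phi(x)$.

Izmailov and Solodov [9] studied the NM applied to $\Phi\circ\varphi$ and to $\psi\circ\Phi$, for diffeomorphisms $\varphi$ and $\psi$ with $\psi(0)=0$. They showed that, in the original variables, the new iterate $x^+$ is that of a *perturbed Newton method*
$$\Phi(x)+\Phi'(x)(x^+-x)=\omega(x),\tag{1.2}$$
with $\omega(x)=O(\|x-\bar x\|^2)$ near a nonsingular solution $\bar x$. For affine $\varphi$ and linear $\psi$ the perturbation vanishes [7]. In [9, Section 3] they ask whether properties of this kind hold for nonaffine transformations, and their estimates of $\omega$ give an approximate answer. We determine for which transformations the effect on the iterates can be removed altogether, allowing the NM to be replaced by any method of the following kind.

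Fix integers $N,k\ge1$. A *method* is a deterministic rule that, given $x\in D$, successively selects at most $N$ points $q_1=x,q_2,\dots\in\mathbb R^n$. At each point it is told the $k$-jet of $\Phi$ (the Taylor polynomial of degree $k$), or that the point lies outside $D$. Each selection may depend on $x$ and on the earlier answers. The rule then outputs a point or fails, and an output outside $D$ counts as failure. The result is denoted by $M(\Phi,x)$. No continuity of the rule is assumed.

The method is *one-point* if $N=1$. It is *locally convergent* if, for every $\Phi$ and every nonsingular solution $\bar x$, its iterates are defined and tend to $\bar x$ from all starting points near $\bar x$.

A method is *invariant* under a change of variables $\varphi:U\to\varphi(U)$ if
$$\varphi\big(M(\Phi\circ\varphi,\varphi^{-1}(x))\big)=M(\Phi,x)\quad\text{whenever }D\subset\varphi(U).$$
It is invariant under a transformation of equations $\psi:V\to\psi(V)$ if
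$$M(\psi\circ\Phi,x)=M(\Phi,x)\quad\text{whenever }\Phi(D)\subset V.$$
In both identities the two sides must fail together. Only the output has to be invariant, not the evaluation points. Invariance passes to restrictions, inverses and compositions.

The answer involves the following two classes of diffeomorphisms:
$$\textit{projective: }\ \varphi(z)=\frac{Az+b}{\langle c,z\rangle+d},\qquad\qquad \textit{radial: }\ \psi(y)=\lambda(y)Ay.$$
In the second formula, $A$ is nonsingular and $\lambda$ is a smooth nonvanishing scalar function. The radial class is infinite-dimensional.

Section 2 provides an interpolation theorem. Sections 3 and 4 use it to show that no locally convergent method can add a transformation outside these classes to the corresponding affine invariance of the NM. (For $\psi$, only its behavior near $0$ is considered.) Section 3 also gives a sharp lower bound on the failure of invariance for one-point methods. Section 5 constructs one method invariant under both classes, and bounds the order of all such one-point methods. Unlike in [9], convergence to singular solutions is not considered.

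The effect of coordinate changes on Newton-type iterations is studied in [9, 11]. Projective changes of variables underlie Davidon's collinear scalings [6]. For $n=1$, Halley's method has the classical Möbius invariance; for its connection with the Schwarzian derivative and a multivariate version, see [1, 15]. Affine equivariant methods for differential equations are characterized in [12]. That the projective group should play a special role is suggested by the Lie–Cartan classification of pseudogroups [13]. We are not aware of an earlier classification of the possible invariances of methods for (1.1), or of a method having both invariances above.

We write $e_1,\dots,e_n$ for the standard basis. A tuple of vectors $y^1,\dots,y^m$ is *separated* if $y^i\ne0$ and $y^i\ne\pm y^j$ for $i\ne j$. A linear form $\ell$ *separates* the tuple if the numbers $|\ell(y^i)|$ are nonzero and distinct. Such forms make up an open dense set when the tuple is separated. A *shear field* is a vector field $h(\ell(y))v$, where $h$ is a scalar function and $\ell(v)=0$. It is divergence-free, and its time-one flow is the *shear* $y\mapsto y+h(\ell(y))v$.

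## 2 Preliminaries

In this section $\psi$ is a diffeomorphism defined on the ball $V=\{\|y\|<\rho\}$, and we assume that
$$\psi(0)=0,\qquad\psi'(0)=I,\qquad \psi\text{ is not radial on any neighborhood of }0.\tag{2.1}$$
If $\det\psi'$ is constant near $0$, we shrink $V$ so that $\det\psi'\equiv1$. A *word* is a finite composition of $\psi$, $\psi^{-1}$ and nonsingular linear maps, on its natural domain.

**Theorem 2.1** *Let (2.1) hold. Let $y^1,\dots,y^m$ be a separated tuple in a bounded set $K$. Let $G_i$ be smooth near $y^i$, with $\det G_i'\equiv1$, and let the tuple $G_1(y^1),\dots,G_m(y^m)$ be separated. Then, for every $k\ge1$, some word defined on all of $K$ has the same $k$-jet as $G_i$ at $y^i$ for each $i$.*

Some comments precede the proof. The use of shears goes back to Andersén [2]. Jet interpolation by algebraic automorphisms is proved in [3, Theorem 4.14]. Infinite transitivity of the affine group together with one nonaffine polynomial automorphism is proved in [4, Theorem 5.12], and related results for control systems appear in [5]. We follow the same general strategy. Here, however, translations are unavailable, and $\psi$ is only local and may agree with the identity to infinite order at $0$. Also, the interpolation must be exact, because methods may be discontinuous.

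A *deformation* on a compact set $K$ is a smooth map $(t,y)\mapsto w_t(y)$, defined near $\{0\}\times K$, such that $w_0$ is the identity and each $w_t$ is a restriction of a word. Its *velocity* is $\partial_tw_t|_{t=0}$. For an open set $\Omega$, let $\mathcal L(\Omega)$ consist of the smooth fields on $\Omega$ that are limits of velocities, uniformly with all derivatives, on each compact subset of $\Omega$.

Composing deformations and rescaling $t$ shows that $\mathcal L(\Omega)$ is a closed linear space. It is also closed under Lie brackets. Indeed, let $w,\tilde w$ have velocities $Y,Z$. For fixed small $s$, the deformation $w_s^{-1}\circ\tilde w_t\circ w_s$ has velocity $w_s^*Z$, and $(w_s^*Z-Z)/s\to[Y,Z]$ as $s\to0$. Finally, $Z\in\mathcal L(\Omega)$ implies $A^{-1}Z\circ A\in\mathcal L(A^{-1}\Omega)$ for every nonsingular matrix $A$.

The deformation $\psi^{-1}(e^t\psi(y))$ shows that $\mathcal L(V)$ contains the field
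$$X(y)=\psi'(y)^{-1}\psi(y)=y+O(\|y\|^2).\tag{2.2}$$

**Lemma 2.1** *Let (2.1) hold, let $\ell\ne0$ and $\ell(v)=0$, and let $s_1,\dots,s_m\in(-R,R)$ have nonzero distinct absolute values. Then jets of any finite order at these points can be prescribed for a function $h$ such that $h(\ell(y))v\in\mathcal L(\{|\ell|<R\})$.*

**Proof.** By a linear change we may take $\ell(y)=y_1$ and $v=e_2$. Let $W_R$ be the closed subspace of $C^\infty(-R,R)$ consisting of those $h$ for which $h(y_1)e_2\in\mathcal L(\{|y_1|<R\})$. If $f\in W_\rho$ and $0<|\delta|\le\rho/R$, then $f(\delta\,\cdot)\in W_R$.

We first observe that, for orthonormal vectors $e,u$,
$$Z\in\mathcal L(\{\|y\|<R\})\quad\Longrightarrow\quad \big(s\mapsto\langle u,Z(se)\rangle\big)\in W_R.\tag{2.3}$$
To see this, use an orthogonal change to make $e=e_1$ and $u=e_2$, and put $A=\operatorname{diag}(1,\varepsilon^2,\varepsilon,\dots,\varepsilon)$. As $\varepsilon\to0$, the field $\varepsilon^2A^{-1}Z(Ay)$ tends to $Z_2(y_1e_1)e_2$, with all derivatives, on compact subsets of $\{|y_1|<R\}$.

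By (2.2) and (2.3), the functions $\langle u,X(se)\rangle$ belong to $W^0=\{f\in W_\rho\mid f(0)=f'(0)=0\}$. Suppose they all vanish on a common interval around $0$. Then $X(y)$ is parallel to $y$ near $0$, so $\frac d{ds}\psi(se)$ is parallel to $\psi(se)$. Thus $\psi(se)$ has constant direction for small $s>0$, and this direction is $e$. Hence $y_i\psi_j=y_j\psi_i$ near $0$. Since $n\ge2$, the function $\psi_1$ vanishes where $y_1=0$. Therefore $\lambda=\psi_1/y_1$ is smooth and $\psi(y)=\lambda(y)y$, contrary to (2.1).

Thus, for each $j$, the functions vanishing on $(-1/j,1/j)$ form a proper closed subspace of $W^0$. By Baire's theorem, some $f\in W^0$ does not vanish identically on any neighborhood of $0$.

*Suppose that $f$ has a zero of finite order $d\ge2$ at $0$.* Taking the limit of $\delta^{-d}f(\delta\,\cdot)$ gives $s^d\in W_R$ for all $R$. We have
$$[y_1^ae_2,\ y_2^de_1]=d\,y_1^ay_2^{d-1}e_1-a\,y_1^{a-1}y_2^de_2.$$
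Applying (2.3) to this field, with $e,u=(e_1\pm e_2)/\sqrt2$, gives a nonzero multiple of $s^{a+d-1}$. By induction, $W_R$ contains $s^dp(s^{2(d-1)})$ for every polynomial $p$. Hermite interpolation completes this case.

*Suppose that all derivatives of $f$ vanish at $0$.* Passing to its even or odd part, we may assume that $f$ is even or odd, and then that all $s_i>0$. Put $g(t)=f(e^t)$ and $t_i=\log s_i$. If the jets of the functions $f(\delta\,\cdot)$, $0<\delta\le\rho/R$, do not span all prescribed jets, they satisfy a nontrivial linear relation. With $\delta=e^t$, it reads
$$\sum_iP_i(d/dt)\,g(t+t_i)=0\quad\text{for all sufficiently negative }t,$$
where the polynomials $P_i$ are not all zero.

Cut $g$ off smoothly on the right. The left-hand side then becomes a compactly supported function $\chi$. As $t\to-\infty$, the function $g$ and its derivatives decay faster than any exponential. Hence $\hat g(z)=\int e^{-zt}g(t)\,dt$ is entire, and
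$$\Big(\sum_iP_i(z)e^{t_iz}\Big)\hat g(z)=\hat\chi(z).$$
We use two classical facts [10]. An entire quotient of entire functions of exponential type has exponential type (Lindelöf). An $L^2$ function whose Fourier transform is entire of exponential type has compact support (Paley–Wiener). Together they show that $g$ has compact support, so $f$ vanishes near $0$, a contradiction. (This is the usual argument excluding small solutions of delay equations; compare [8].) ∎

**Proof of Theorem 2.1.** *Step 1: shear fields span all divergence-free jets.* The fields $\ell(y)^jv$ with $\ell(v)=0$ span the homogeneous divergence-free fields of degree $j$. This is clear for $j=0$. For $j\ge1$, a linear functional on all homogeneous fields of degree $j$ is determined by its values $\langle P(\ell),v\rangle$ on $\ell^jv$, where $P$ is a homogeneous polynomial map. If these values vanish whenever $\ell(v)=0$, then $P(\ell)=p(\ell)\ell$ with a polynomial $p$. The functional then depends only on $\operatorname{div}(\ell^jv)=j\ell(v)\ell^{j-1}$, which proves the claim.

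By continuity, it suffices to use forms $\ell$ from a dense set. Lemma 2.1 now gives the following. At any separated tuple in a ball $B$, arbitrary jets of divergence-free fields are attained by a sum of shear fields from $\mathcal L(B)$ whose forms $\ell$ separate the tuple.

*Step 2: approximate interpolation.* Let $\mathcal J_1$ be the manifold of tuples of $k$-jets at $y^1,\dots,y^m$ that have separated values and Jacobian determinant $1$ up to order $k-1$. Mappings act on jets by composition on the left. The tangent vectors of $\mathcal J_1$ are the tuples of $k$-jets of divergence-free fields at these values.

The manifold $\mathcal J_1$ is connected. Indeed, the values range over the complement of finitely many subspaces of codimension $n\ge2$, rescaling joins each jet to its linear part, and $SL(n)$ is connected.

Call a *move* the action on an element of $\mathcal J_1$ of a shear whose form $\ell$ separates its values. Moves preserve $\mathcal J_1$ and are reversible. By Step 1 and the inverse function theorem, the classes of elements joined by finitely many moves are open. So there is only one class, and finitely many moves lead from the jets of the identity to the prescribed tuple $J$.

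A move depends only on the $k$-jets of $h$ at finitely many points. By Lemma 2.1, we can therefore realize these moves one after another by shear fields $Y\in\mathcal L(\{|\ell|<R\})$. At each stage we take $R$ so large that the slab contains a compact neighborhood of the current image of $K$.

The flow of $Y$ preserves the slab. Choose a deformation $w_t$ whose velocity is $C^{k+1}$-close to $Y$ on a compact neighborhood of the relevant trajectories. By convergence of Euler's scheme, applied to the induced flow on $k$-jets, the words $(w_{1/\nu})^\nu$ tend in $C^k$ to the time-one flow of that velocity. Composing these approximations, we obtain words $g_\nu$ defined on $K$ whose jets $J_\nu$ at the points $y^i$ tend to $J$. All the sets $g_\nu(K)$ lie in one ball $B$.

*Step 3: exact interpolation.* If $\det\psi'\equiv1$, let $\mathcal J$ be the manifold of tuples of jets with separated values whose determinants equal one common positive constant up to order $k-1$. Otherwise, let $\mathcal J$ consist of all tuples of invertible jets with separated values. In both cases $J_\nu\in\mathcal J$ for large $\nu$, and words close to the identity map $J$ into $\mathcal J$.

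Fix a ball $B'$ containing the closure of $B$. We claim that fields from $\mathcal L(B')$ span the tangent space of $\mathcal J$ at $J$. In the first case this follows from Step 1, together with the velocity $y$ of the deformation $e^ty$.

In the second case we use the identity $\operatorname{div}X+X(\log\det\psi')=n$. If $\operatorname{div}X$ were constant near $0$, then $\det\psi'$ would be constant along trajectories of $X$. These tend to $0$ in backward time, so $\det\psi'$ would be constant near $0$, which is excluded. Hence there are points $p\ne0$ arbitrarily near $0$ where $\nabla\operatorname{div}X\neq0$.

Fix one value $y=G_i(y^i)$. Choose a small multiple $A$ of an orthogonal matrix that sends $y$ to such a point $p$ and maps $B'$ into $V$. Then $Z=A^{-1}X\circ A\in\mathcal L(B')$, and $\zeta=\operatorname{div}Z$ satisfies $\nabla\zeta(y)\neq0$.

For every smooth function $\eta$ near $y$, there is a divergence-free field $Y$ near $y$ with $Y\zeta=\eta$. Namely, take $Y=\eta\nabla\zeta/\|\nabla\zeta\|^2+uY_0$, where $Y_0\ne0$ and $Y_0\zeta=0$, and solve the linear transport equation $\operatorname{div}Y=0$ for $u$. By Step 1, some divergence-free $\tilde Y\in\mathcal L(B')$ has the $(k+1)$-jet of $Y$ at $y$ and zero $(k+1)$-jets at the other values. The bracket $[\tilde Y,Z]$ has zero $k$-jets at the other values. Its divergence $\tilde Y\zeta$ agrees with $\eta$ up to order $k-1$ at $y$. Since $i$ and $\eta$ are arbitrary, Step 1 now proves the claim.

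The tangent space is finite-dimensional, so it has a basis given by velocities of deformations $w^1,\dots,w^r$ on a closed ball lying strictly between $B$ and $B'$. By the inverse function theorem, for large $\nu$ the word $w=w^1_{t_1}\circ\dots\circ w^r_{t_r}$, with suitable small $t_1,\dots,t_r$, maps $J$ to $J_\nu$. Its inverse is defined on $B$, and $w^{-1}\circ g_\nu$ is the required word. ∎

## 3 Transformations of variables

Let $\varphi$ be a diffeomorphism of a connected open set $U$. For $z\in U$, put
$$\psi_z(y)=\varphi'(z)^{-1}(\varphi(z+y)-\varphi(z)).$$
Suppose that every $\psi_z$ is radial near $0$. Then
$$\varphi''[v,w]=a(v)\varphi'w+a(w)\varphi'v$$
for a linear form $a$ depending on $z$. Taking traces gives $(n+1)a=(\log|\det\varphi'|)'$. Consequently, the function $\mu=|\det\varphi'|^{-1/(n+1)}$ satisfies $(\mu\varphi)''[v,w]=\mu''[v,w]\varphi$.

Differentiating again and using symmetry of third derivatives, we get $\mu''[v,v]\varphi'u=\mu''[u,v]\varphi'v$. Taking $u$ linearly independent of $v$ shows that $\mu''=0$. Thus $\mu$ and $\mu\varphi$ are affine, and $\varphi$ is projective.

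Hence, if $\varphi$ is not projective, some $\psi_z$ satisfies (2.1). A method invariant under $\varphi$ and all affine changes is then invariant under all the corresponding words, with any point taken as the origin. This allows an adversary argument of the kind used in [14].

**Proposition 3.1** *Let a method $M$ be invariant under all affine changes of variables and under one nonprojective diffeomorphism $\varphi$ of a connected open set. Then, for every $\Phi$ with bounded domain $D$ and every $x\in D$, the method either fails or returns $x$. In particular, it is not locally convergent.*

**Proof.** Suppose that $M(\Phi,x)=p\in D\setminus\{x\}$. Choose distinct points $p_1=x,p_2,\dots,p_N$ in $D\setminus\{p\}$. Run the method from $x$ with artificial answers: at its $i$-th distinct evaluation point $q_i$, give it the $k$-jet of $\Phi(\,\cdot-q_i+p_i)$. Let $q_1,\dots,q_m$ be the points it selects. Choose a point $q$ different from these and from its output, if there is one.

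Place the origin so that both $(p_1,\dots,p_m,p)$ and $(q_1,\dots,q_m,q)$ are separated. By Theorem 2.1, there is a word $g$ defined on $D$ such that $g(p)=q$ and the $k$-jet of $g$ at $p_i$ is that of the translation by $q_i-p_i$. In particular, $g(x)=x$.

The mapping $\Phi\circ g^{-1}$ on $g(D)$ produces exactly the artificial answers. Hence $M(\Phi\circ g^{-1},x)\ne q$. But invariance gives $M(\Phi\circ g^{-1},x)=g(p)=q$, a contradiction. ∎

For one-point methods, invariance already fails for nearby problems arbitrarily close to their solutions, and we can say by how much.

**Proposition 3.2** *Let $M$ be a one-point method using $k$-jets. Suppose that it is invariant under affine changes of variables and solves each equation $x-a=0$ on $\mathbb R^n$ in one step. Let $\varphi$ be a nonprojective diffeomorphism of a connected open set.*

*Then there exist a mapping $G$ with a nonsingular zero $x$, a constant $c>0$, and nonzero vectors $b_j\to0$ with the following property. If $\bar x_j\to x$ are the zeros of $\Phi_j=G-b_j$ near $x$, then the difference*
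$$\varphi\big(M(\Phi_j\circ\varphi,\varphi^{-1}(x))\big)-M(\Phi_j,x)$$
*is either undefined or has norm at least $c\|x-\bar x_j\|^{k+1}$.*

**Proof.** Fix $p\ne0$. Theorem 2.1, applied with $k+1$, gives a word $g$ with
$$g(p+h)=p+h+h_1^{k+1}e_2+O(\|h\|^{k+2}).$$
Write $g=g_1\circ\dots\circ g_r$, where each factor is affine or a restriction of $\varphi^{\pm1}$. Put $H_i=g_1\circ\dots\circ g_i$, with $H_0$ the identity. Take a ball $D$ around $p$ so small that each $H_i:H_i^{-1}(D)\to D$ is bi-Lipschitz. For small $\varepsilon>0$, consider the mappings $H_i-p-\varepsilon e_1$ on $H_i^{-1}(D)$, and set
$$u_i=H_i\big(M(H_i-p-\varepsilon e_1,\ H_i^{-1}(p))\big).$$
In each of these problems, the distance from the starting point to the solution is of exact order $\varepsilon$.

The problems with $i=0$ and $i=r$ have the same $k$-jet at $p$. Hence $u_0=p+\varepsilon e_1$ and $u_r=g(u_0)$, so that $\|u_r-u_0\|\ge\varepsilon^{k+1}/2$. Affine factors do not change $u_i$. Therefore, for some fixed $i$ with $g_i=\varphi^{\pm1}$ and a sequence $\varepsilon\to0$, the difference $u_i-u_{i-1}$ is undefined or has norm at least $\varepsilon^{k+1}/(2r)$. Take $G=H_{i-1}-p$ if $g_i=\varphi$, and $G=H_i-p$ otherwise. The Lipschitz bounds give the assertion. ∎

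The exponent $k+1$ is sharp. The Euler–Chebyshev method evaluates at $0$ the Taylor polynomial of degree $k$ of $\Phi^{-1}$ at $\Phi(x)$. For this method, both points in the difference lie within $O(\|x-\bar x_j\|^{k+1})$ of $\bar x_j$. For $k=1$ this method is the NM. Thus no other method satisfying the assumptions of Proposition 3.2 with $k=1$ improves, in the worst case, the quadratic order of the perturbation found in [9].

## 4 Transformations of equations

Now let $\psi$, with $\psi(0)=0$, act on the equations. A method invariant under $\psi$ and all nonsingular linear transformations is also invariant under $\psi'(0)^{-1}\psi$ and the corresponding words. If $\psi$ is not radial near $0$, this prevents the method from solving even the equations
$$\Phi_a(x)=x-a=0,\qquad x\in D=\{\|x\|<1\}.$$

**Proposition 4.1** *Let a method $M$ be invariant under all nonsingular linear transformations of equations, and under one diffeomorphism $\psi$, with $\psi(0)=0$, that is not radial on any neighborhood of $0$. Then, for each $x\in D$, the result $M(\Phi_a,x)$ is the same for all but finitely many $a\in D$.*

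*Consequently, for all but countably many $a\in D$, there is a dense set of starting points in $D$ from which the method does not converge to $a$.*

**Proof.** Run the method from $x$ with artificial answers. Report points outside $D$ as such. At the $i$-th distinct point $q_i\in D$, give the $k$-jet of $y\mapsto y-q_i+ie_1$. Denote the result by $T(x)$. Neither $T(x)$ nor the points $q_i$ depend on $a$.

The tuple $(q_i-a)$ is separated unless $a$ is one of the finitely many points $(q_i+q_j)/2$, with $i=j$ allowed. For any other $a$, Theorem 2.1 gives a word $g$ on $D-a$ whose $k$-jet at $q_i-a$ is that of the translation sending this point to $ie_1$. The mapping $g\circ\Phi_a$ produces exactly the artificial answers. Therefore
$$M(\Phi_a,x)=M(g\circ\Phi_a,x)=T(x).$$

Fix a starting point. For all but countably many $a$, the iterates for $\Phi_a$ coincide with those of $T$, including any failure. These iterates converge to at most one point $a$. Applying this to a countable dense set of starting points proves the last assertion. ∎

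## 5 Simultaneous transformations

It remains to show that nothing else is excluded. If $\Phi(x)=0$, our method returns $x$. Otherwise, it fails if $\Phi'(x)$ is singular. In the remaining case we write
$$F(h)=\Phi'(x)^{-1}\Phi(x+h)=-\xi+h+Q(h)+C(h)+O(\|h\|^4),$$
with $Q$ quadratic and $C$ cubic. We look for a step
$$x^+=x+\frac{\xi}{1+\sigma},\tag{5.1}$$
where the scalar $\sigma$ is determined by $F$, and $\sigma=-1$ means failure. Linear transformations of equations do not change $F$.

Let $\bar v$ denote the class of $v$ in $\mathbb R^n/\mathbb R\xi$. Let $\Gamma$ be the symmetric bilinear map with $\Gamma[h,h]=\overline{Q(h)}$. For a linear form $\gamma$, put
$$\Gamma_\gamma[v,w]=\tfrac12\big(\gamma(v)\bar w+\gamma(w)\bar v\big).$$

Every projective map defined near $x$ is a composition of affine maps and a map $h\mapsto h/(1-\gamma(h))$. This last change adds $\gamma(h)h$ to $Q$, so
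$$(\xi,\Gamma)\mapsto(\xi,\ \Gamma+\Gamma_\gamma).\tag{5.2}$$

A radial transformation, apart from its linear factor, multiplies $F$ by a function $1+\gamma(h)+O(\|h\|^2)$. The derivative of the product at $0$ is $h\mapsto h-\gamma(h)\xi$. It is nonsingular because the transformation is a diffeomorphism. It multiplies $\xi$ by $1-\gamma(\xi)$ and induces the identity on $\mathbb R^n/\mathbb R\xi$. Normalizing again gives
$$(\xi,\Gamma)\mapsto\Big(\frac{\xi}{1-\gamma(\xi)},\ \Gamma+\Gamma_\gamma\Big).\tag{5.3}$$

Suppose that $\sigma$ is unaffected by affine changes of variables, and that under (5.2) and (5.3), respectively,
$$\sigma\mapsto\sigma+\gamma(\xi),\qquad \sigma\mapsto\frac{\sigma+\gamma(\xi)}{1-\gamma(\xi)}.\tag{5.4}$$
In the first case the new step is $\xi/(1+\sigma+\gamma(\xi))$, which $h\mapsto h/(1-\gamma(h))$ sends to $\xi/(1+\sigma)$. In the second case the step is unchanged. These identities hold in projective space, so the failures also correspond. Thus (5.1) is invariant under both classes.

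If $\Gamma=\Gamma_\gamma$, the natural choice is $\sigma=\gamma(\xi)$. In general, we could approximate $\Gamma$ by some $\Gamma_\gamma$, but this requires a norm and so appears to destroy affine invariance. The next lemma shows that, for $n\ge3$, the approximations in all norms are compatible. An inner-product norm on $\mathbb R^n$ induces a quotient norm and an operator norm for $\Gamma$, which we denote by the same symbol.

**Lemma 5.1** *Let $n\ge3$, and let $|\cdot|_1$ and $|\cdot|_2$ be any two inner-product norms. If $\Gamma_\gamma=\Gamma_1+\Gamma_2$, then*
$$|\gamma(\xi)|\le8nE,\qquad\text{where }E=|\xi|_1|\Gamma_1|_1+|\xi|_2|\Gamma_2|_2.$$

**Proof.** Take a basis $v_1,\dots,v_n$ orthogonal for both norms. By continuity in the norms, we may assume that all coordinates of $\xi$ are nonzero. Rescale the basis so that $\xi=\sum v_i$. Then $|v_i|_r\le|\xi|_r$ for $r=1,2$. Put $\gamma_i=\gamma(v_i)$.

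For $j\ne l$, the form $\ell=v_j^*-v_l^*$ vanishes on $\xi$, and its $r$-th norm is at most $1/|v_j|_r+1/|v_l|_r$. Suppose that
$$|v_l|_r\ge\min\{|v_i|_r,|v_j|_r\},\qquad r=1,2.\tag{5.5}$$
Then $|\ell(\Gamma_r[v_i,v_j])|\le2|\xi|_r|\Gamma_r|_r$. Adding the two bounds gives
$$|\gamma_i+\gamma_j\ell(v_i)|\le4E.$$

The choice $l=i\ne j$ always satisfies (5.5), and it gives $|\gamma_i-\gamma_j|\le4E$. Next let $i$ minimize $|v_i|_1$, let $j$ minimize $|v_j|_2$, and take $l\notin\{i,j\}$, which is possible since $n\ge3$. Again (5.5) holds, and we get $|\gamma_i|\le4E$, whether or not $i=j$. Hence every coefficient of $\gamma$ has absolute value at most $8E$. ∎

*The stepsize for $n\ge3$.* To each linear form $\gamma$ and each inner-product norm, assign the closed interval with center $\gamma(\xi)$ and radius $8n|\xi|\,|\Gamma-\Gamma_\gamma|$. Lemma 5.1, applied to
$$\Gamma_{\gamma-\gamma'}=(\Gamma_\gamma-\Gamma)+(\Gamma-\Gamma_{\gamma'}),$$
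shows that any two of these intervals meet. Their common intersection is therefore a nonempty compact interval. We define $\sigma$ as its midpoint.

The family of intervals is unaffected by linear changes of variables. It is translated by $\gamma(\xi)$ when $\Gamma_\gamma$ is added to $\Gamma$, and multiplied by $t$ when $\xi$ is replaced by $t\xi$. This proves (5.4). Taking $\gamma=0$ and the Euclidean norm gives, near a nonsingular solution,
$$|\sigma|\le8n\|\xi\|\,\|\Gamma\|=O(\|\xi\|).\tag{5.6}$$

*The stepsize for $n=2$.* Choose linear forms $\ell\ne0$ and $\theta$ with $\ell(\xi)=0$ and $\theta(\xi)=1$. Expand $\pi=-\ell(F)/\theta(F)$ as $\ell+f_2+f_3+\dots$, with $f_j$ homogeneous of degree $j$. Consider the quartic form
$$S=\ell f_3-f_2^2=\ell\cdot\big(\ell(C)+\ell\cdot\theta(Q)-\theta\cdot\ell(Q)\big)-\ell(Q)^2.$$
The quantity $6S(v)/\ell(v)^2$ is the Schwarzian derivative of $t\mapsto\pi(tv)$ at $0$. Changing $\theta$, or applying a radial transformation, changes $\pi$ by a Möbius map. The change of variables underlying (5.2) changes $t$ by a Möbius map tangent to the identity. Hence none of these operations affects the zeros of $S$.

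For $v\in\mathbb C^2$ with $\ell(v)\ne0$, put
$$\sigma(v)=2\ell(\Gamma[\xi,v])/\ell(v).$$
Each $\sigma(v)$ obeys (5.4). If $\ell(Q(\xi))=0$, then $\sigma(v)$ does not depend on $v$, and we take it as $\sigma$. Otherwise $S(\xi)\ne0$, and $S$ vanishes on four complex lines, counted with multiplicity. We then take as $\sigma$ the median (the mean of the two middle values) of the four numbers $\operatorname{Re}\sigma(v)$ on these lines. This definition is unaffected by linear changes of variables and satisfies (5.4).

To estimate $\sigma$ near a nonsingular solution, use orthonormal coordinates with $\xi=re_1$, $r=\|\xi\|$. Take $\ell=h_2$ and $\theta=h_1/r$, and write $\ell(Q)=\alpha h_1^2+\alpha_1h_1h_2+\alpha_2h_2^2$. All coefficients of $Q$ and $C$ are bounded.

If $\alpha=0$, then $\sigma=r\alpha_1$. Otherwise put $v=(b,1)$ and $w=r\alpha b$, so that $\sigma(v)=2w+r\alpha_1$. Then
$$\begin{aligned}-r^4\alpha^2S(v)&=(w^2+r\alpha_1w+r^2\alpha\alpha_2)^2-r^3\alpha^2\big(Q_1(v)-bQ_2(v)\big)-r^4\alpha^2C_2(v)\\&=w^4+\kappa w^3+O(r)w^2+O(r^2)w+O(r^3).\end{aligned}$$
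The $O$-terms are uniform, although $\kappa$ may be large.

Fix a large constant $L$. If $|\kappa|\le2L\sqrt r$, all four roots are $O(\sqrt r)$. Otherwise, Rouché's theorem, comparing with $w^3(w+\kappa)$, puts three roots in the disc $|w|<L\sqrt r$. In either case the median satisfies
$$\sigma=O(\|\xi\|^{1/2}).\tag{5.7}$$

The iteration (5.1) fits (1.2) with $\omega(x)=\sigma\Phi(x)/(1+\sigma)$. Near a nonsingular solution $\bar x$ we have $x+\xi-\bar x=O(\|x-\bar x\|^2)$, and therefore
$$x^+-\bar x=O(\|x-\bar x\|^2)+O(|\sigma|\,\|x-\bar x\|).$$
Together with (5.6), (5.7) and Propositions 3.1 and 4.1, this proves our main result.

**Theorem 5.1** *(a) The one-point method (5.1) is invariant under all projective changes of variables and all radial transformations of equations. It is locally convergent. The rate is quadratic for $n\ge3$, where it uses 2-jets, and the order is at least $3/2$ for $n=2$, where it uses 3-jets.*

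*(b) Let $n\ge2$. Let $\varphi$ be a smooth diffeomorphism of a connected open set, and let $\psi$ be a smooth local diffeomorphism with $\psi(0)=0$. The following are equivalent:*

- *Some locally convergent method is invariant under all affine changes of variables, all nonsingular linear transformations of equations, $\varphi$, and the restriction of $\psi$ to some neighborhood of $0$.*
- *The map $\varphi$ is projective, and $\psi$ is radial near $0$.*

For either class alone, a simpler stepsize gives quadratic convergence for all $n\ge2$. Let $\Lambda=\Phi'(x)^{-1}\Phi''(x)[\xi,\cdot]$, and consider
$$\sigma=\frac{\operatorname{tr}\Lambda}{n+1},\qquad\qquad \sigma=\frac{\operatorname{tr}\Lambda-\langle\xi,\Lambda\xi\rangle/\|\xi\|^2}{n-1}.$$
The first choice is affine invariant and obeys the first rule in (5.4), so it is projectively invariant; for $n=1$ it gives Halley's method. The second obeys the second rule in (5.4), so it is invariant under radial transformations. It depends on the Euclidean norm, however.

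We finish by showing that the quadratic rate in Theorem 5.1 cannot be improved by using more derivatives.

**Proposition 5.1** *Let $M$ be a one-point method, with any $k$, invariant under all projective changes of variables and all radial transformations of equations. Suppose that $M(\Phi,x)-\bar x=o(\|x-\bar x\|)$ as $x\to\bar x$, for every nonsingular solution $\bar x$ of every smooth $\Phi$.*

*Then $M(\Phi,x)\in x+\mathbb R\xi$ whenever $\Phi'(x)$ is nonsingular, $\xi\neq0$, and the step does not fail. In particular, the estimate $M(\Phi,x)-\bar x=o(\|x-\bar x\|^2)$ is false for $\Phi(x)=(x_1,\ x_2+x_1^2,\ x_3,\dots,x_n)$ and $\bar x=0$.*

**Proof.** By affine invariance, we may assume that $x=0$ and $\Phi=P-\xi$, where $P(h)=h+O(\|h\|^2)$. Suppose that $p=M(\Phi,0)\notin\mathbb R\xi$. Choose a linear form $\ell$ with $\ell(\xi)=\ell(p)=1$. For $0<t<1$, the projective map
$$H_t(h)=\frac{th}{1-(1-t)\ell(h)},\qquad H_t^{-1}(u)=\frac{u}{t+(1-t)\ell(u)},$$
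fixes $0$, $\xi$ and $p$. The map
$$\psi_t(y)=H_t^{-1}(y+\xi)-\xi=\frac{y-(1-t)\ell(y)\xi}{1+(1-t)\ell(y)}$$
is radial on a half-space containing $0$ and $-\xi$.

Since $M$ is one-point, we may restrict $D$ to small neighborhoods of $0$ and $p$, and redefine $\Phi$ as zero near $p$. Invariance then shows that, at the point $0$, the method outputs $p$ for the $k$-jet of
$$\psi_t\circ\Phi\circ H_t=H_t^{-1}\circ P\circ H_t-\xi.$$
Here $H_t^{-1}\circ P\circ H_t$ is the conjugate of $h\mapsto P(th)/t$ by $h\mapsto h/(1-(1-t)\ell(h))$. Thus the $k$-jet in question is $-\xi+h+R_t(h)$, where the polynomial $R_t$ has coefficients of size $O(t)$.

Let $\chi$ be a smooth cutoff, equal to $1$ near $0$ and supported in $\|h\|\le\|\xi\|/4$. Put $r_j=4^{-j}$, $t_j=r_j^j$ and $x^j=-r_j\xi$, and define
$$\Psi(x)=x+\sum_{j\ge1}r_j\,(\chi R_{t_j})\big((x-x^j)/r_j\big).$$
The summands have disjoint supports, and their derivatives of each fixed order decay faster than any power of $r_j$. So $\Psi$ is smooth, with $\Psi(0)=0$ and $\Psi'(0)=I$.

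The $k$-jet of $r_j^{-1}\Psi(x^j+r_jh)$ at $h=0$ is $-\xi+h+R_{t_j}(h)$. By affine invariance,
$$M(\Psi,x^j)=x^j+r_jp=r_j(p-\xi),$$
which is not $o(\|x^j\|)$. This contradiction proves the first assertion.

For the stated example, take $x=re_1$. Then $\xi=-re_1+r^2e_2$, and the line $x+\mathbb R\xi$ is at distance $r^2/\sqrt{1+r^2}$ from the solution. ∎

Thus the rate in Theorem 5.1(a) is optimal among one-point methods for $n\ge3$. For $n=2$, we have not determined the best order, which lies between $3/2$ and $2$. We also make no claim that the fully invariant stepsize for $n\ge3$ can be computed cheaply.
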